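\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\LTD}{LTD}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\pos}{pos}
\newcommand{\res}{{\upharpoonright}}

\title{Comb Dimension and the Sauer--Shelah Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Walker proved the Sauer--Shelah bound for leaf sets that omit the leveled binary tree of height $d+1$. We show that the exponent $d$ survives when each branching node of the omitted tree is replaced by a comb with $s$ further branchings. The case $s=0$ is Walker's theorem. For $s\geq2$ and $d\geq1$, the largest such leaf set of height $n$ has size
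\[
n^d\,2^{(dc_s+o(1))(\log_2 n)^{1-1/s}},\qquad c_s=\big(s/(s-1)!\big)^{1/s}.
\]
From this we obtain the extremal exponent of every forbidden tree in which, on each level, at most one node branches or all nodes do. We also extend the bounds to higher-arity trees.
\end{abstract}

\maketitle

\section{Binary Trees}

A \emph{leaf set} of height $n$ is a set $B\subseteq2^n$, and $\check B$ is the tree of all initial segments of its members. We write $v\prec v'$ when $v'$ properly extends $v$, and say that $v'$ is \emph{above} $v$. The longest common initial segment of $v$ and $v'$ is $v\wedge v'$. The \emph{level} of $v$ is its length $|v|$, and $v\sim v'$ means $|v|=|v'|$. A \emph{fork} of $B$ is a node with at least two children in $\check B$. Embeddings are meant in the model-theoretic sense. Juxtaposition and powers denote concatenation, $\log$ has base $2$, and $\binom n{\leq d}=\sum_{i\leq d}\binom ni$. In asymptotic statements, all parameters other than the height are fixed.

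The \emph{leveled tree dimension} $\LTD(B)$ is the largest $d$ for which $(2^{\leq d},\prec,\wedge,\sim)$ embeds in $(\check B,\prec,\wedge,\sim)$. The main theorem of Walker \cite{walker} is the implication
\begin{equation}\label{eq:walker}
\LTD(B)\leq d\quad\Longrightarrow\quad |B|\leq\binom n{\leq d}.
\end{equation}
This bound is attained.\footnote{The sets of levels on which such embedded trees branch are the order-shattered sets of Anstee, R\'onyai and Sali \cite{ars}, who proved that there are exactly $|B|$ of them. Pach, Solymosi and Tardos \cite{pst} proved a weighted relative. These refinements also concern complete trees.} We will weaken its hypothesis by forbidding only a much larger tree.

\begin{definition}
For $s\geq0$, the \emph{comb} $C_s\subseteq2^{s+1}$ consists of the sequences with at most one nonzero entry. Let $P_{d,s}$ be the set of forks and leaves of $C_s^d$. Its forks are the nodes $v0^j$ with $v\in C_s^i$, $i<d$ and $0\leq j\leq s$.
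\end{definition}

\begin{definition}\label{def:cd}
A \emph{comb embedding} of $P_{d,s}$ in $B$ is an embedding $f:(P_{d,s},\prec,\wedge)\to(\check B,\prec,\wedge)$ such that
\begin{enumerate}
\item[(i)] if $|v|<|v'|$, then $|f(v)|<|f(v')|$;
\item[(ii)] if $|v|=|v'|$ is divisible by $s+1$, then $|f(v)|=|f(v')|$.
\end{enumerate}
The \emph{$s$-comb dimension} $\CD_s(B)$ is the largest $d$ admitting such a map, with $\CD_s(\emptyset)=-1$.
\end{definition}

In other words, the combs of each generation start on a common level and then branch once in each of $s$ common intervals of levels. By extending the images of the leaves, we may always assume that they belong to $B$. We have $\CD_0=\LTD$ and
\[
\left\lfloor\frac{\LTD(B)}{s+1}\right\rfloor\leq\CD_s(B)\leq\LTD(B),
\]
with equality on the left for $B=2^n$. So when $\CD_s(B)\leq d$, the exponent of $n$ supplied by \eqref{eq:walker} is $(s+1)(d+1)-1$. The true exponent is $d$. Put
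\[
c_s=\left(\frac{s}{(s-1)!}\right)^{1/s}.
\]

\begin{theorem}\label{thm:main}
For each $s\geq0$ there is a nondecreasing function $\gamma_s\geq1$ with the following property. If $B\subseteq2^n$ and $\CD_s(B)\leq d$, where $d\geq0$, then
\begin{equation}\label{eq:main}
|B|\leq2^s\,\gamma_s(n)^d\binom n{\leq d}.
\end{equation}
We may take $\gamma_0=1$, $\gamma_1=4$ and, for $s\geq2$,
\[
\log\gamma_s(n)\leq(c_s+o(1))(\log n)^{1-1/s}.
\]
\end{theorem}

For $s=0$ this is exactly \eqref{eq:walker}. For $s\geq2$ the extra factor is necessary, including the constant $c_s$ (see Theorem~\ref{thm:tight}).

Walker's induction passes to the set of forks on one level. We will pass to those forks on one level at which a comb with prescribed intervals begins.

\begin{definition}
A \emph{template} is a tuple $\tau=(x;I_1,\ldots,I_s)$, where the \emph{base} $x<n$ is a level and $\{x\}<I_1<\cdots<I_s$ are real intervals. A set of levels \emph{fits} $\tau$ if it contains $x$ and meets every $I_j$. For $b\in B$, let $X(b)$ be the set of levels of the forks below $b$, and put
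\[
B_\tau=\{b\res x: b\in B\text{ and }X(b)\text{ fits }\tau\}\subseteq2^x.
\]
\end{definition}

\begin{lemma}\label{lem:graft}
If $\CD_s(B)\leq d$ with $d\geq0$, then $\CD_s(B_\tau)\leq d-1$ for every template $\tau$.
\end{lemma}

\begin{proof}
Suppose $f$ is a comb embedding of $P_{d,s}$ in $B_\tau$ that sends leaves to members of $B_\tau$. For each $v\in C_s^d$, choose $b\in B$ and forks
\[
f(v)=v_0\prec v_1\prec\cdots\prec v_s\prec b
\]
with $|v_j|\in I_j$ for $j\geq1$. Send $v0^{s+1}$ to $b$. For $0\leq j\leq s$, send $v0^j$ to $v_j$, and send $v0^j10^{s-j}$ to a leaf of $B$ whose meet with $b$ is $v_j$. This extends $f$ to a comb embedding of $P_{d+1,s}$ in $B$, a contradiction.
\end{proof}

We now need a small family of templates such that every large set of levels fits one of them.\footnote{This is a variant of the problem of stabbing interval chains studied by Alon, Kaplan, Nivasch, Sharir and Smorodinsky \cite{aknss}. Here the base must belong to the set, and templates carry weights.} It comes from the next lemma, which is proved in the appendix. Given a sequence $g_1,\ldots,g_K$ and indices $a<i$, write
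\[
\delta(a,i)=\max(g_a,\ldots,g_i)-g_i.
\]

\begin{lemma}\label{lem:seq}
Let $s\geq2$ and $q=s-1$. Let $K(L)$ be the least $K$ such that every sequence $g_1,\ldots,g_K\in\{0,\ldots,L\}$ has indices $a<i_1<\cdots<i_q$ with
\begin{equation}\label{eq:cheap}
\delta(a,i_1)+\cdots+\delta(a,i_q)\leq a.
\end{equation}
Then $K(L)$ is finite and nondecreasing, and $K(L)\leq(c_s+o(1))L^{1-1/s}$ as $L\to\infty$.
\end{lemma}

The parameter $\rho$ below equals $2$ until Section~\ref{s:ha}.

\begin{lemma}\label{lem:templates}
Let $s\geq2$, $q=s-1$ and $\rho>1$. Put $L=\lfloor\log_\rho(n+1)\rfloor$, $K=K(L)$ and
\[
\Gamma(n)=K(L+1)^{2q}(K\rho)^q\rho^{K+2}.
\]
There is a set $Z$ of pairs $(\tau,j)$, with $\tau$ a template and $j$ a positive integer, such that:
\begin{enumerate}
\item[(a)] if $X\subseteq\{0,\ldots,n-1\}$ and $|X|>K$, then for some $(\tau,j)\in Z$ the set $X$ fits $\tau$ and has exactly $j$ elements greater than or equal to the base of $\tau$;
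\item[(b)] for each $x<n$, the sum of $\rho^j$ over the pairs in $Z$ with base $x$ is at most $\Gamma(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider all choices of integers $0\leq x<n$, $1\leq a\leq K$ and, for $1\leq t\leq q$,
\[
h_t,\delta_t\in\{0,\ldots,L\},\qquad 1\leq p_t\leq K\rho^{1+\delta_t},
\]
subject to $\delta_1+\cdots+\delta_q\leq a$. Put $z_t=x+p_t\rho^{h_t}$. Whenever $z_1<\cdots<z_q$, include in $Z$ the pair
\[
\tau=\big(x;\,(x,z_1],\ldots,(z_{q-1},z_q],(z_q,\infty)\big),\qquad j=K+2-a.
\]
For fixed $x$ and $a$ there are at most $(L+1)^{2q}(K\rho)^q\rho^a$ choices. This gives (b).

For (a), let $x_1<\cdots<x_{K+1}$ be the largest $K+1$ elements of $X$. Apply Lemma~\ref{lem:seq} to $g_i=\lfloor\log_\rho(x_{i+1}-x_i)\rfloor$, and take $x=x_a$, $h_t=g_{i_t}$ and $\delta_t=\delta(a,i_t)$. The interval $[x_{i_t},x_{i_t+1})$ has length at least $\rho^{h_t}$, so it contains a point $z_t=x+p_t\rho^{h_t}$ with $p_t$ a positive integer. Moreover,
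\[
p_t\rho^{h_t}<x_{i_t+1}-x_a\leq\sum_{i=a}^{i_t}\rho^{g_i+1}\leq K\rho^{h_t+\delta_t+1}.
\]
Hence the resulting pair is in $Z$. Its intervals contain $x_{i_1},\ldots,x_{i_q},x_{i_q+1}$ respectively, and $X$ has $K+2-a$ elements from $x_a$ onward.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_d(n)$ be the largest size of a set $B\subseteq2^n$ with $\CD_s(B)\leq d$. We use the fact that at most $2^j$ leaves can be reached from a given node by passing through at most $j$ forks, the node itself included.

If $d=0$, then every $B_\tau$ is empty by Lemma~\ref{lem:graft}. Thus $|X(b)|\leq s$ for all $b$, and $M_0(n)\leq2^s$. For $d\geq1$, we claim that
\begin{equation}\label{eq:rec}
M_d(n)\leq\gamma_s(n)\Big(1+\sum_{x<n}M_{d-1}(x)\Big).
\end{equation}
Let $\CD_s(B)\leq d$. By Lemma~\ref{lem:graft}, we have $|B_\tau|\leq M_{d-1}(x)$ whenever $\tau$ has base $x$.

If $s=0$, then $B_\tau$ is the set of forks on level $x$. A nonempty $B$ has one more leaf than it has forks, so \eqref{eq:rec} holds with $\gamma_0=1$.

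If $s=1$, at most two leaves have $|X(b)|\leq1$. For any other leaf, $X(b)$ fits $\tau=(x;(x,\infty))$, where $x$ is its second largest element. At most $4|B_\tau|$ leaves yield a given $x$, so \eqref{eq:rec} holds with $\gamma_1=4$.

If $s\geq2$, apply Lemma~\ref{lem:templates} with $\rho=2$. At most $2^K$ leaves have $|X(b)|\leq K$, so
\[
|B|\leq2^K+\sum_{(\tau,j)\in Z}2^j|B_\tau|\leq2^K+\Gamma(n)\sum_{x<n}M_{d-1}(x).
\]
We may therefore take $\gamma_s=\Gamma$. This function is nondecreasing, and $\log\Gamma(n)=K+O(\log\log n)$ obeys the stated bound by Lemma~\ref{lem:seq}.

Since $1+\sum_{x<n}\binom x{\leq d-1}=\binom n{\leq d}$, induction on $d$ turns \eqref{eq:rec} into \eqref{eq:main}.
\end{proof}

\subsection{Applications}

As shown in \cite{walker}, the case $s=0$ implies the Sauer--Shelah Lemma \cite{sauer} and Bhaskar's version for Littlestone dimension \cite{bhaskar}. Larger values of $s$ let us forbid arbitrary trees.

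\begin{definition}
Let $F\subseteq2^h$ have at least two leaves. We write $\ex(n,F)$ for the largest size of a set $B\subseteq2^n$ such that $(\check F,\prec,\wedge,\sim)$ does not embed in $(\check B,\prec,\wedge,\sim)$.
\end{definition}

\begin{definition}
An interval $J$ of levels is \emph{thin} for $F$ if no two incomparable forks with levels in $J$ have their meet on a level in $J$. Let $\chi(F)$ be the least number of thin intervals that partition $\{0,\ldots,h-1\}$.\footnote{This plays the role of the interval chromatic number of Pach and Tardos \cite{pachtardos}. The concatenations of combs below are analogous to the product constructions of Anstee and Sali \cite{ansteesali}.} Define $\chi^*(F)$ in the same way, but allow only the lowest level of each interval to carry more than one fork. We call $F$ \emph{pure} if, on each level of $\check F$, either at most one node is a fork or all nodes are.
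\end{definition}

The complete leaf set $F=2^{d+1}$ is pure, with $\chi(F)=d+1$. So is every $F$ whose forks lie on distinct levels. From \eqref{eq:walker} one gets $\ex(n,F)=O(n^{h-1})$. The next result replaces $h$ by $\chi^*(F)$, which is never larger and can stay bounded as the number of levels with forks grows.

\begin{cor}\label{cor:ex}
For every $F$,
\[
\Omega\big(n^{\chi(F)-1}\big)\leq\ex(n,F)\leq n^{\chi^*(F)-1+o(1)}.
\]
If $F$ is pure, then $\ex(n,F)=n^{\chi(F)-1+o(1)}$.
\end{cor}

\begin{proof}
For the lower bound, put $r=\chi(F)-1$. If $r=0$, take a single leaf. Otherwise let $k=\lfloor n/r\rfloor$ and $B=C_{k-1}^r0^{n-rk}$. This set has $(k+1)^r$ leaves, and its levels split into $r$ thin intervals. An embedding of $\check F$ would pull these back to at most $r$ thin intervals for $F$, which is impossible.

For the upper bound, put $r=\chi^*(F)$ and $s=h$. By Theorem~\ref{thm:main}, it suffices to embed $\check F$ in $\check B$, given a comb embedding $f$ of $P_{r,s}$ in $B$.

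Let the intervals $J_i=[y_i,y_{i+1})$, for $0\leq i<r$, witness $\chi^*(F)$. If $v\in\check F$ has level $y_i$, then the forks $\succeq v$ with levels in $J_i$ form a chain. Fix a node $v^+\succ v$ of $\check F$ on level $y_{i+1}$ above all of them. Define $\varphi:F\to C_s^r$ as follows. For $b\in F$ and $v=b\res y_i$, block $i$ of $\varphi(b)$ is zero if $v^+\preceq b$, and otherwise has its $1$ in position $|b\wedge v^+|-y_i$. For $y=y_i+j\in J_i$, put $\lambda(y)=i(s+1)+j$. Then, for distinct $b,b'\in F$,
\[
|\varphi(b)\wedge\varphi(b')|=\lambda(|b\wedge b'|),
\]
and $\varphi(b)\wedge\varphi(b')$ depends only on $b\wedge b'$.

Let $\psi=f\circ\varphi$. The level of $\psi(b)\wedge\psi(b')$ depends only on $y=|b\wedge b'|$. Indeed, this follows from (ii) if $y$ is some $y_i$, and otherwise there is only one fork on level $y$. Call this level $w_y$. If $y<h$ carries no fork, put $w_y=|f(0^{\lambda(y)})|$, and let $w_h=n$. The $w_y$ are strictly increasing by (i). Hence $b\res y\mapsto\psi(b)\res w_y$ is well defined and is the required embedding.

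Finally, let $F$ be pure, and take a partition into $\chi(F)$ thin intervals. Suppose a level $y$ in one of them, say $J$, carries two forks. Then all nodes on level $y$ are forks, so $J$ has no fork on a level below $y$. The meet of the two forks shows that $J$ is not the first interval. Transfer the levels of $J$ below $y$ to the preceding interval. Doing this for each such $J$ shows that $\chi^*(F)=\chi(F)$.
\end{proof}

Bhaskar \cite{bhaskar} proved that his thicket shatter functions have integer growth exponents. Here is a counterpart in which levels must be preserved.

\begin{cor}
Let $\mathcal B$ be a class of leaf sets with a nonempty member of every height. Suppose $A\in\mathcal B$ whenever $(\check A,\prec,\sim)$ embeds in $(\check B,\prec,\sim)$ for some $B\in\mathcal B$. Let $G(n)$ be the largest size of a member of height $n$. Then either $G(n)=2^n$ for all $n$, or there is an integer $d\geq0$ with
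\[
\Omega(n^d)\leq G(n)\leq n^{d+o(1)}.
\]
\end{cor}

\begin{proof}
Call $d$ \emph{good} if $C_s^d\in\mathcal B$ for all $s$. Zero is good. If every $d$ is good, then $C_0^n=2^n$ gives the first alternative. Otherwise choose $d$ good and $s$ with $C_s^{d+1}\notin\mathcal B$. The lower bound is trivial if $d=0$, and otherwise follows by truncating $C_{\lceil n/d\rceil-1}^d$ at level $n$.

Suppose $f$ is a comb embedding of $P_{d+1,s}$ in some $B\in\mathcal B$. Let $w_y=\min\{|f(v)|:|v|=y\}$. If distinct leaves $b,b'$ meet on level $y$, then $w_y\leq|f(b)\wedge f(b')|<w_{y+1}$. So $b\res y\mapsto f(b)\res w_y$ is an embedding for $\prec$ and $\sim$, which puts $C_s^{d+1}$ in $\mathcal B$. This contradiction shows that $\CD_s\leq d$ throughout $\mathcal B$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Extremal Leaf Sets}

For $s\leq1$, the sequences with at most $d$ ones show that \eqref{eq:main} has the right order of magnitude. For larger $s$ we can do better than this example.

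\begin{theorem}\label{thm:tight}
Let $s\geq2$ and $d\geq1$. The largest size of a set $B\subseteq2^n$ with $\CD_s(B)\leq d$ is
\[
n^d\,2^{(dc_s+o(1))(\log n)^{1-1/s}}.
\]
\end{theorem}

\begin{definition}
Two chains of forks $v_0\prec\cdots\prec v_s$ and $v_0'\prec\cdots\prec v_s'$ are \emph{parallel} if $v_0\neq v_0'$, $|v_0|=|v_0'|$, and
\[
\max(|v_j|,|v_j'|)<\min(|v_{j+1}|,|v_{j+1}'|)\qquad(0\leq j<s).
\]
\end{definition}

\begin{lemma}\label{lem:product}
If $E\subseteq2^N$ has no parallel chains, then $\CD_s(E^d0^r)\leq d$ for all $d$ and $r$.
\end{lemma}

\begin{proof}
Suppose $f$ is a comb embedding of $P_{d+1,s}$. For $0\leq i\leq d$, we find a fork $w_i\in P_{d+1,s}$ on level $i(s+1)+s$ with $|f(w_i)|\geq iN$. Start with $w_0=0^s$. Given $w_i$ with $i<d$, let $v$ and $v'$ be its children. The chains $(f(v0^j))_{j\leq s}$ and $(f(v'0^j))_{j\leq s}$ are parallel, and both lie above $f(w_i)\res iN$. They cannot both consist of forks of the copy of $E$ rooted at that node. Hence one of $v0^s$ and $v'0^s$ can serve as $w_{i+1}$. Now $f(w_d)$ is a fork of $E^d0^r$ on a level at least $dN$, and there is no such fork.
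\end{proof}

We build $E$ from many translates of one complete tree. The distance from a node to the next fork will encode the name of that node, at a scale depending on its depth.\footnote{Encoding names in offsets, and reversing the code at alternate scales, are devices used by Pettie and Tardos \cite{pettietardos} for $0$--$1$ matrices.} The scales are supplied by the following lemma, also proved in the appendix.

\begin{lemma}\label{lem:scales}
Let $s\geq2$. For large integers $L$, put $\kappa=\lceil\log(L+1)\rceil$. There are an integer $K$ with $(c_s-o(1))L^{1-1/s}\leq K\leq L$ and, for $0\leq i<K$, integers $e_i\geq0$ and $1\leq\nu(i)\leq s-1$, such that:
\begin{enumerate}
\item[(a)] $e_i+i+\kappa\leq L$ for all $i$;
\item[(b)] for each $a<K$, with $p=\nu(a)$, there are $a=a_0<a_1<\cdots<a_p=K$ such that every $t<p$ satisfies $\nu(a_t)=p-t$ and
\[
e_i+i+\kappa\leq e_{a_t}\qquad\text{whenever } a\leq i<a_{t+1}\text{ and }i\neq a_t.
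\]
\end{enumerate}
\end{lemma}

For use in Section~\ref{s:ha}, we work over an alphabet of any size $u\geq2$. Given a large $N$, put
\[
L=\lfloor\log_u(N/\log^2N)\rfloor,\qquad W=u^L,
\]
and apply Lemma~\ref{lem:scales}. For $\sigma\in u^i$ with $i<K$, let $\pos(\sigma)\in\{1,\ldots,u^i\}$ be the position of $\sigma$ in the lexicographic order if $\nu(i)$ is even, and in the reversed order if $\nu(i)$ is odd. Put $\step(\sigma)=\pos(\sigma)u^{e_i}$. For $0\leq w<W$ and $\sigma\in u^{\leq K}$, define
\[
\Lambda(w,\sigma)=W+(K+1)\Big(w+\sum_{i<|\sigma|}\step(\sigma\res i)\Big)+|\sigma|.
\]
Since $u^\kappa>K$, property (a) makes the sum of steps less than $W$. Thus $W\leq\Lambda(w,\sigma)<(2K+3)W\leq N$.

For $0\leq w<W$ and $\eta\in u^{K+1}$, let $b_{w,\eta}\in u^N$ have a $1$ in position $w$, the letter $\eta(i)$ in position $\Lambda(w,\eta\res i)$ for $0\leq i\leq K$, and zeros elsewhere. Let $E_{N,u}$ be the set of these $Wu^{K+1}$ distinct leaves.

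\begin{lemma}\label{lem:parallel}
The leaf set $E_{N,u}$ has no parallel chains.
\end{lemma}

\begin{proof}
The forks on levels less than $W$ have the form $0^w$, so no two share a level. The other forks correspond to the pairs $(w,\sigma)$ and lie on the levels $\Lambda(w,\sigma)$.

Suppose parallel chains start at $(w,\sigma)$ and $(w',\sigma')$, on level $x$. Reducing modulo $K+1$ shows that $\sigma$ and $\sigma'$ have the same length $a$. We have $\sigma\neq\sigma'$, since otherwise $w=w'$ too. Also $a<K$, since the chains continue. Choose leaves $b_{w,\eta}$ and $b_{w',\eta'}$ above the two chains. The forks on the first branch above level $x$ lie on the levels
\[
x+(K+1)D_i+(i+1-a),\qquad D_i=\sum_{j=a}^i\step(\eta\res j)\qquad(a\leq i<K).
\]
Define $D_i'$ likewise from $\eta'$. As $0<i+1-a\leq K$, a strict inequality between any two of these sums gives the same inequality between the levels.

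Take $a_0,\ldots,a_p$ from (b). For $t<p$, let \emph{group $t$} consist of the forks on the two branches with $a_t\leq i<a_{t+1}$. By (b), the steps with indices in $[a,a_{t+1})\setminus\{a_t\}$ add up to less than $u^{e_{a_t}}$ on either branch. So all earlier groups have sums less than $u^{e_{a_t}}$, while in group $t$,
\[
\lfloor D_i/u^{e_{a_t}}\rfloor=\pos(\eta\res a_t),\qquad
\lfloor D_i'/u^{e_{a_t}}\rfloor=\pos(\eta'\res a_t).
\]
These are distinct positive integers. Hence the groups occur in increasing order of level, and within a group all forks of one branch precede all forks of the other. The lexicographic comparison of $\eta\res a_t$ with $\eta'\res a_t$ is that of $\sigma$ with $\sigma'$, and the parity of $\nu(a_t)$ alternates. So the branch that comes last in one group comes first in the next.

Consequently, when all these forks are listed by level, the list changes branch exactly $p\leq s-1$ times. But parallel chains force a change between $v_j$ and $v_j'$ for each $1\leq j\leq s$, and these $s$ changes are distinct.
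\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound, take $N=\lfloor n/d\rfloor$ and $B=E_{N,2}^d0^{n-dN}$. Lemmas~\ref{lem:product} and~\ref{lem:parallel} give $\CD_s(B)\leq d$. Moreover, $|B|\geq(2^KN/\log^2N)^d$, where $K\geq(c_s-o(1))(\log n)^{1-1/s}$.
\end{proof}

Factors of the form $2^{O((\log n)^{1-1/s})}$ appear in the upper bounds of Kor\'andi, Tardos, Tomon and Weidert \cite{kttw} for ordered forests. In that setting $2^{O(\sqrt{\log n})}$ is now known to suffice \cite{gl}. For leaf sets, every exponent $1-1/s$ really occurs.

Condition (ii) cannot be extended to any further level of the combs without changing the exponent of $n$.

\begin{prop}
Let $1\leq j\leq s$, and suppose (ii) is also imposed when $|v|=|v'|\equiv j\pmod{s+1}$. Then, for each $d\geq1$, there are sets $B\subseteq2^n$ of size $\Omega((n^2/\log^4n)^d)$ admitting no such embedding of $P_{d+1,s}$.
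\end{prop}

\begin{proof}
Let $N=\lfloor n/d\rfloor$ and $D=\lfloor2\log N-4\log\log N-6\rfloor$. Take $D$ consecutive blocks of $\lfloor N/D\rfloor$ levels. Assign each $\sigma\in2^{<D}$ an independent uniformly random level in block $|\sigma|$. For $\eta\in2^D$, form the leaf in $2^N$ that has $\eta(i)$ in the position assigned to $\eta\res i$, for each $i<D$, and zeros elsewhere.

Say that two leaves \emph{conflict} if two levels above their meet each carry a fork of both branches. This has probability at most $D^2(2D/N)^2\leq2^{-D}$, so some outcome has at most $2^{D-1}$ conflicts. Deleting one leaf from each conflict leaves a set $E$ of size at least $2^{D-1}$. It has no parallel chains with $|v_j|=|v_j'|$, so the proof of Lemma~\ref{lem:product} applies to $B=E^d0^{n-dN}$.
\end{proof}

\section{Higher-Arity Trees}\label{s:ha}

Fix $m\geq\ell\geq2$, and put $\rho=m/(\ell-1)$. An \emph{$\ell$-fork} of $B\subseteq m^n$ is a node with at least $\ell$ children in $\check B$.

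\begin{definition}
Let $C_{s,\ell}\subseteq\ell^{s+1}$ consist of the sequences with at most one nonzero entry, and let $P_{d,s,\ell}$ be the set of forks and leaves of $C_{s,\ell}^d$. For $B\subseteq m^n$, we obtain $\CD_{s,\ell}(B)$ by using $P_{d,s,\ell}$ in Definition~\ref{def:cd}.
\end{definition}

Thus $\CD_{0,\ell}$ is Walker's leveled $\ell$-ary tree dimension, and the case $s=0$ below is his higher-arity theorem.\footnote{That case can also be read off from the lex game of Felszeghy, R\'ath and R\'onyai \cite{frr}. Hanneke, Meng, Moran and Shaeiri \cite{hmms} obtain the same sum as a bound in terms of the list DS dimension, which is defined by coordinate projections.}

\begin{theorem}\label{thm:ha}
For each $s\geq0$ there is a nondecreasing function $\gamma=\gamma_{s,\rho}\geq1$ such that, if $B\subseteq m^n$ and $\CD_{s,\ell}(B)\leq d$ with $d\geq0$, then
\[
|B|\leq\rho^s\,\gamma(n)^d\sum_{i=0}^d\binom ni(m-\ell+1)^i(\ell-1)^{n-i}.
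\]
Here $\gamma=1$ if $s=0$, $\gamma$ is constant if $s=1$, and $\log_\rho\gamma(n)\leq(c_s+o(1))(\log_\rho n)^{1-1/s}$ if $s\geq2$.
\end{theorem}

\begin{proof}
Define $X(b)$ and $B_\tau$ using $\ell$-forks. Lemma~\ref{lem:graft} remains true: in its proof, choose leaves above $\ell-1$ distinct children of $v_j$ that are not initial segments of $b$.

From a node on level $x$, at most $\rho^j(\ell-1)^{n-x}$ leaves can be reached through at most $j$ $\ell$-forks. This follows by induction on $n-x$, since an $\ell$-fork has at most $m=\rho(\ell-1)$ children and any other node has at most $\ell-1$.

For $A\subseteq m^x$, put $\mu(A)=|A|(\ell-1)^{-x}$. Let $M_d(n)$ now be the maximum of $\mu(B)$ over $B\subseteq m^n$ with $\CD_{s,\ell}(B)\leq d$. As before, $M_0(n)\leq\rho^s$. We claim that, for $d\geq1$,
\begin{equation}\label{eq:recha}
M_d(n)\leq\gamma(n)\Big(1+(\rho-1)\sum_{x<n}M_{d-1}(x)\Big).
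\end{equation}

If $s=0$, let $V_x$ be the set of nodes of $\check B$ on level $x$, and let $A_x\subseteq V_x$ be the $\ell$-forks. Counting children gives $\mu(V_{x+1})\leq\mu(V_x)+(\rho-1)\mu(A_x)$. Since $\mu(A_x)\leq M_{d-1}(x)$, summing over $x$ proves \eqref{eq:recha} with $\gamma=1$.

If $s=1$, classify the leaves by the second largest element of $X(b)$, when there is one. This gives $\mu(B)\leq\rho+\rho^2\sum_{x<n}M_{d-1}(x)$, so $\gamma=\rho^3/(\rho-1)$ works.

If $s\geq2$, Lemma~\ref{lem:templates} gives
\[
\mu(B)\leq\rho^K+\sum_{(\tau,j)\in Z}\rho^j\mu(B_\tau)\leq\rho^K+\Gamma(n)\sum_{x<n}M_{d-1}(x),
\]
so $\gamma=\rho\Gamma/(\rho-1)$ works. Its size is bounded by Lemma~\ref{lem:seq}.

Induction on $d$ now yields $M_d(n)\leq\rho^s\gamma(n)^d\sum_{i\leq d}\binom ni(\rho-1)^i$. Multiplying by $(\ell-1)^n$ finishes the proof.
\end{proof}

\subsection{Extremal Leaf Sets}

\begin{theorem}
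Let $s\geq2$, $d\geq1$ and $u=\lceil\rho\rceil$. There are sets $B\subseteq m^n$ with $\CD_{s,\ell}(B)\leq d$ and
\[
|B|\geq n^d(\ell-1)^n\rho^{(dc_s-o(1))(\log_un)^{1-1/s}}.
\]
\end{theorem}

\begin{proof}
The map $\pi(i)=\lfloor i/(\ell-1)\rfloor$ sends $m$ onto $u$. Its fibers have size at most $\ell-1$, with equality over $0$. Extend $\pi$ to sequences letter by letter. Let $N=\lfloor n/d\rfloor$, $B_0=E_{N,u}^d0^{n-dN}$ and $B=\pi^{-1}(B_0)$. Summing over the leaves $b_{w,\eta}$, we get
\[
|\pi^{-1}(E_{N,u})|\geq Wm^{K+1}(\ell-1)^{N-K-2}=W\rho^{K+1}(\ell-1)^{N-1}.
\]
As $W\geq N/(u\log^2N)$ and $K\geq(c_s-o(1))(\log_un)^{1-1/s}$, the set $B$ has the required size.

Suppose $f$ is a comb embedding of $P_{d+1,s,\ell}$ in $B$. At each fork $w$, the images of the $\ell$ immediate successors of $w$ in $P_{d+1,s,\ell}$ leave $f(w)$ by distinct letters. The map $\pi$ is not constant on these letters, so $\pi(f(w))$ is a fork of $B_0$. Repeat the proof of Lemma~\ref{lem:product} for $\pi\circ f$, choosing at each step children $v,v'$ of $w_i$ whose letters have different values under $\pi$. The resulting chains are parallel, so Lemma~\ref{lem:parallel} leads to the same contradiction.
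\end{proof}

The exponent $1-1/s$ in Theorem~\ref{thm:ha} is therefore optimal for all $m$ and $\ell$. The constant is optimal whenever $\ell-1$ divides $m$, and in particular for $\ell=2$. We do not determine the constant in the remaining cases.

\section*{Appendix. Two Lemmas on Integer Sequences}

Throughout this appendix, $q=s-1\geq1$.

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Taking $a=qL+1$ shows that $K(L)\leq qL+q+1$, and monotonicity is clear. Let $g_1,\ldots,g_k\in\{0,\ldots,L\}$ be a sequence for which \eqref{eq:cheap} always fails. We must bound $k$.

The \emph{parent} of an index $a$ is the least $i>a$ with $g_i\geq g_a$, if one exists. Taking parents for as long as possible gives a chain $a=a_0<\cdots<a_{p-1}$, and we call $p$ the \emph{depth} of $a$. With $a_p=k+1$, we have
\begin{equation}\label{eq:record}
\max(g_a,\ldots,g_i)=g_{a_t}\qquad(a_t\leq i<a_{t+1}).
\end{equation}
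Thus $\delta(a,a_t)=0$ for $0<t<p$, which forces $p\leq q$. Call two indices \emph{siblings} if they have the same parent or neither has one. Siblings $a<b$ satisfy $\delta(a,b)=g_a-g_b>0$.

We first count the indices of depth less than $q$. Put $\theta=L^{1-1/q}$. If $\theta\leq b_0<\cdots<b_q$ are siblings, then $\sum_t(g_{b_0}-g_{b_t})>\theta$, so $g_{b_0}-g_{b_q}>\theta/q$. Hence a set of siblings has $O(L^{1/q})$ members that are at least $\theta$. The indices that are at least $\theta$ are closed under taking parents, so $O(L^{p/q})$ of them have depth $p$. In total, the number of indices of depth less than $q$ is $O(L^{1-1/q})=o(L^{1-1/s})$.

Let $k'$ be the number of indices of depth $q$. If $a$ is the $j$th of these, so that $j\leq a$, consider the cube
\[
Q_a=\prod_{t=0}^{q-1}(g_{a_t}-j,\,g_{a_t}]\subseteq\mathbb R^q.
\]
We claim that these cubes are disjoint. Let $a<b$ have depth $q$, with chains $(a_t)$ and $(b_t)$, and take the largest $t<q$ with $a_t\neq b_t$. Then $a_t$ and $b_t$ are siblings. If $b_t<a_t$, we would have $g_{b_t}>g_{a_t}$ and $a<b_t<a_t$, contrary to \eqref{eq:record}. So $a_t<b_t<a_{t+1}$. Apply the failure of \eqref{eq:cheap} to $a$ and the $q$ distinct indices $a_1,\ldots,a_{q-1},b_t$. It gives
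\[
g_{a_t}-g_{b_t}=\delta(a,b_t)>a\geq j,
\]
so coordinate $t$ separates $Q_a$ from $Q_b$.

Since $0\leq g_{a_0}\leq\cdots\leq g_{a_{q-1}}\leq L$, translation by $(k',2k',\ldots,qk')$ moves every cube into the simplex $0\leq y_0\leq\cdots\leq y_{q-1}\leq L+qk'$. Comparing volumes,
\[
\frac{(k')^s}{s}\leq\sum_{j=1}^{k'}j^q\leq\frac{(L+qk')^q}{q!}.
\]
As $q<s$, this first shows that $k'=o(L)$, and then that $k'\leq(c_s+o(1))L^{q/s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Fix a positive integer $R$. Given a positive integer $k$, define $h_0>\cdots>h_R=0$ by
\[
h_r^q=\Big(1+\frac1R\Big)\,q!\,k^s\sum_{i=r+1}^Ri^q.
\]
Take the largest $k$ with $h_0\leq L$, and put $K=Rk$. As $L\to\infty$, the ratio $K/L^{q/s}$ tends to a limit, and this limit tends to $c_s$ as $R\to\infty$. It therefore suffices to obtain (a) and (b) for each fixed $R$ and all large $L$.

For $1\leq r\leq R$, put $\theta_r=rk+\kappa=(1+o(1))rk$. Consider the strictly decreasing sequences $(y_1,\ldots,y_p)$ of nonnegative integers with $1\leq p\leq q$ and
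\[
h_r\leq y_1\theta_r\leq h_{r-1}-\theta_r.
\]
The number of these with $p=q$ is
\[
\binom{\lfloor h_{r-1}/\theta_r\rfloor}{q}-\binom{\lceil h_r/\theta_r\rceil}{q}=\Big(1+\frac1R+o(1)\Big)k.
\]
So we can choose a set $Y_r$ of exactly $k$ of the sequences under consideration, closed under taking nonempty initial segments.

List the members of $Y_1$, then those of $Y_2$, and so on. Within each $Y_r$ use decreasing lexicographic order, so that a sequence precedes its proper initial segments. Number the whole list by $0,\ldots,K-1$. If entry $i$ is $(y_1,\ldots,y_p)\in Y_r$, put $\nu(i)=p$ and $e_i=y_p\theta_r$. Since $i<rk$,
\begin{equation}\label{eq:scale}
e_i+i+\kappa\leq(y_p+1)\theta_r\leq h_{r-1}.
\end{equation}
This proves (a).

For (b), suppose entry $a$ is $(y_1,\ldots,y_p)\in Y_r$. For $t<p$, let $a_t$ be the number of the entry $(y_1,\ldots,y_{p-t})\in Y_r$, and let $a_p=K$. Consider $i\neq a_t$ with $a\leq i<a_{t+1}$.

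If entry $i$ comes from $Y_r$, then it properly extends $(y_1,\ldots,y_{p-t-1})$, and its next term is at most $y_{p-t}$. As it is not entry $a_t$, its last term is less than $y_{p-t}$. So \eqref{eq:scale} gives $e_i+i+\kappa\leq y_{p-t}\theta_r=e_{a_t}$.

If entry $i$ comes from a later $Y_{r'}$, then $t=p-1$, and \eqref{eq:scale} gives $e_i+i+\kappa\leq h_r\leq y_1\theta_r=e_{a_t}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aknss} N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky, \emph{Weak $\varepsilon$-nets and interval chains}, J. ACM \textbf{55} (2008).

\bibitem{ars} R. P. Anstee, L. R\'onyai, and A. Sali, \emph{Shattering news}, Graphs Combin. \textbf{18} (2002), 59--73.

\bibitem{ansteesali} R. P. Anstee and A. Sali, \emph{Small forbidden configurations IV}, Combinatorica \textbf{25} (2005), 503--518.

\bibitem{bhaskar} S. Bhaskar, \emph{Thicket density}, arXiv:1702.03956.

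\bibitem{frr} B. Felszeghy, B. R\'ath, and L. R\'onyai, \emph{The lex game and some applications}, J. Symbolic Comput. \textbf{41} (2006), 663--681.

\bibitem{gl} L. Gishboliner and X. Li, \emph{Extremal numbers of acyclic matrices}, arXiv:2609.20726.

\bibitem{hmms} S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, \emph{An optimal Sauer lemma over $k$-ary alphabets}, arXiv:2604.12952.

\bibitem{kttw} D. Kor\'andi, G. Tardos, I. Tomon, and C. Weidert, \emph{On the Tur\'an number of ordered forests}, arXiv:1711.07723.

\bibitem{pst} J. Pach, J. Solymosi, and G. Tardos, \emph{Remarks on a Ramsey theory for trees}, arXiv:1107.5301.

\bibitem{pachtardos} J. Pach and G. Tardos, \emph{Forbidden paths and cycles in ordered graphs and matrices}, Israel J. Math. \textbf{155} (2006), 359--380.

\bibitem{pettietardos} S. Pettie and G. Tardos, \emph{A refutation of the Pach--Tardos conjecture for $0$--$1$ matrices}, arXiv:2407.02638.

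\bibitem{sauer} N. Sauer, \emph{On the density of families of sets}, J. Combin. Theory Ser. A \textbf{13} (1972), 145--147.

\bibitem{walker} R. Walker, \emph{Tree dimension and the Sauer--Shelah dichotomy}, arXiv:2203.12211.

\end{thebibliography}

\end{document}
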